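# SHARP RATES FOR CUTTING PLANE ALGORITHMS IN STATE SPACE CONSTRAINED LINEAR OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kapur and Van Slyke solve a linear optimal control problem with state space constraints by a sequence of problems without such constraints, and prove convergence with no rate. We determine the worst-case rate of their algorithm when the constraint data are Lipschitz and some control is strictly feasible. For a convex cost, the error in optimal value after $k$ iterations is $O((\log k)^{-1/2})$. A scalar problem attains this order if ties in the subproblems are broken unfavorably. Costs depending on $k$ attain it, within a factor $(\log\log k)^{5/2}$, with no ties at all. For a strongly convex cost the error is $O(k^{-1/3})$, and costs depending on $k$ attain this within a power of $\log k$. In Banach space, their compactness hypothesis is replaced by a weaker condition which is also necessary for convergence on all problems with slopes in a given bounded symmetric set.

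## 1. INTRODUCTION AND SUMMARY

Kapur and Van Slyke [4] extend the cutting plane method of Cheney and Goldstein [1] and Kelley [5] to Banach spaces and apply it to optimal control. Each iteration integrates the state space constraints over the times at which they are violated and imposes the result as a single cut. Theorems 3.1 and 4.1 of [4] say that weak limit points of the iterates are optimal. For uniformly convex costs, following Levitin and Polyak [10] and Topkis [14], the convergence is strong and slack cuts may be dropped.

This paper has three parts. The first, Section 2, treats Banach spaces. Theorem 2.1 weakens the hypothesis of [4, Theorem 3.1] and bounds the number of inaccurate iterates. Its counting argument is standard in finite dimensions; see Lan [9]. Theorem 2.2 is the converse.

The second part, Sections 3 and 4, concerns the control problem. For Lipschitz constraint data and a strictly feasible problem, the error in optimal value after $k$ iterations has the following worst-case order.

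| Cost | Upper bound | Lower bound |
|---|---|---|
| convex, ties broken arbitrarily | $(\log k)^{-1/2}$ | $(\log k)^{-1/2}$ |
| convex, no ties | $(\log k)^{-1/2}$ | $(\log k)^{-1/2}(\log\log k)^{-5/2}$ |
| strongly convex | $k^{-1/3}$ | $k^{-1/3}(\log k)^{-15}$ |

The same bounds hold for the maximum constraint violation of the best iterate. The third part, Sections 5 and 6, proves the lower bounds and is the main work. In the last two rows the cost depends on $k$, but the system is fixed and the Lipschitz constant of the cost is bounded. These costs are maxima of finitely many quadratic or affine functionals. We claim no lower bound for integral quadratic costs.

We know of no earlier rate for this algorithm. The closest results are the following. Nesterov [11, Section 3.3] shows that Kelley's method can need exponentially many steps in the dimension, by choosing among tied solutions; our Example 1 uses the same freedom. Oustry and Cerulli [12] prove an $O(1/k)$ rate for strongly convex semi-infinite programs in finite dimensions when a nearly most violated constraint is added. Theorem 3.5 shows that this rate fails for the cuts of [4]. Ermoliev, Kryazhimskii and Ruszczyński [2], and Kryazhimskii and Ruszczyński [8], study other algorithms with aggregated constraints. Our constructions borrow convex interpolation (see Taylor, Hendrickx and Glineur [13]), Gilbert–Varshamov codes, pairwise independent linear forms, and the idea of making an algorithm count, which goes back to Klee and Minty [6].

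## 2. THE CUTTING PLANE ALGORITHM IN FUNCTION SPACE

Consider the problem

$$\text{Minimize } c(u)\quad\text{subject to } g(u)\le0,\ u\in S. \tag{2.1}$$

Here $c$ and $g$ are lower semi-continuous convex functionals on a Banach space $\mathcal U$, and $S$ is convex and weakly sequentially compact. The problem is assumed feasible.

**Step 0:** Let $u^1$ minimize $c$ on $S$. Set $k=1$.

**Step 1:** Stop if $g(u^k)\le0$. Otherwise take $a^k\in\partial g(u^k)$ and form the cut $g(u^k)+\langle a^k,u-u^k\rangle\le0$.

**Step 2:** Let $u^{k+1}$ be any minimizer of $c$ on $S$ subject to all cuts so far. Increase $k$ by one and return to Step 1.

If the algorithm stops, we repeat its last iterate indefinitely. For a bounded set $G\subset\mathcal U^*$ define the seminorm $\|u\|_G=\sup_{a\in G}|\langle a,u\rangle|$.

**Theorem 2.1:** Let every $a^k$ belong to $G$. If $S$ is covered by $N$ sets of $\|\cdot\|_G$-diameter at most $\varepsilon$, then $g(u^k)>\varepsilon$ for at most $N$ indices $k$. If $S$ is totally bounded for $\|\cdot\|_G$, then every weak subsequential limit of the iterates solves (2.1), and such limits exist.

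**Proof:** If $j>k$ and $g(u^k)>\varepsilon$, then $u^j$ satisfies the $k$th cut, so $\varepsilon<\langle a^k,u^k-u^j\rangle\le\|u^k-u^j\|_G$. Hence each covering set accounts for at most one index. Under total boundedness it follows that $\limsup g(u^k)\le0$. Every cut is valid for (2.1), so $c(u^k)$ never exceeds the optimal value. Weak compactness of $S$ and weak lower semi-continuity of $c$ and $g$ finish the proof. ∎

If $G$ is strongly compact, as in [4], a finite net in $G$ shows that $S$ is totally bounded for $\|\cdot\|_G$.

**Theorem 2.2:** Let $G=-G$ be bounded, and suppose $S$ is not totally bounded for $\|\cdot\|_G$. Then there is a feasible problem (2.1), with $c=0$ and $g$ a supremum of affine functions with slopes in $G$, for which some run with all $a^k\in G$ converges weakly to an infeasible point.

**Proof:** Take an infinite separated sequence in $S$ and a subsequence converging weakly to $v\in S$. Discard at most one term and move the others toward $v$. This gives $\eta>0$ and points $v+d^n\in S$ with $\|d^n\|_G=\eta$ and $d^n\to0$ weakly. Passing inductively to a subsequence $d^0,d^1,\dots$, choose $a^n\in G$ with

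$$\langle a^n,d^n\rangle\ge\eta(1-2^{-n-3}),\qquad |\langle a^i,d^n\rangle|\le\eta/8\quad(i<n).$$

Put $\beta_n=\eta(\frac12-2^{-n-2})$ and

$$g(u)=\max\Big\{\eta/8-\langle a^0,u-v\rangle,\ \sup_{n\ge1}\big(\langle a^n,u-v\rangle-\beta_n\big)\Big\}.$$

Then $v+d^0/4$ is feasible and $v$ is not. At $v+d^k$, $k\ge1$, the term $n=k$ is at least $\eta(\frac12+2^{-k-3})$. The terms $n>k$ are at most this number, the terms $1\le n<k$ are negative, and the first entry of the maximum is at most $\eta/4$. So $a^k\in\partial g(v+d^k)$, and the corresponding cut holds at all later points. Thus $u^k=v+d^k$ is a run. ∎

## 3. OPTIMAL CONTROL PROBLEMS WITH STATE SPACE CONSTRAINTS

The problem of [4] is to minimize a lower semi-continuous convex functional $C$ on $L_2^r[0,T]$ subject to

$$\dot x=A(t)x+B(t)u,\quad x(0)=\xi,\quad x(T)\in X^T,\quad u(t)\in U(t)\ \text{a.e.}, \tag{3.1}$$

$$y(t;u):=D(t)x(t;u)-d(t)\le0\quad\text{a.e.} \tag{3.2}$$

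**Assumptions A1–A4** (those of [4]): $A,B,D,d$ are bounded and measurable. Controls are measurable. The sets $U(t)$ are compact, convex and Hausdorff continuous in $t$. The set $X^T$ is closed and convex.

These are in force throughout. We take the problem to be feasible, with optimal value $z^*$. The following assumptions are used only where stated. Here $S$ is the set of controls satisfying (3.1), and $\|\cdot\|$ is the $L_2$ norm.

**Assumption B1:** $D$ and $d$ are Lipschitz.

**Assumption B2:** There are $\tilde u\in S$ and $\eta>0$ with $y_i(t;\tilde u)\le-\eta$ for all $i$ and $t$.

**Assumption B3:** $C(u)-\frac\mu2\|u\|^2$ is convex for some $\mu>0$.

**Algorithm:**

**Step 0:** Let $u^1$ minimize $C$ on $S$. Set $k=1$.

**Step 1:** Stop if $u^k$ satisfies (3.2). Otherwise let $\pi_i^k(t)$ be $1$ where $y_i(t;u^k)>0$ and $0$ elsewhere, and put
$$\ell_k(u)=\int_0^T\pi^k(t)\,y(t;u)\,dt.$$

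**Step 2:** Let $u^{k+1}$ be any minimizer of $C$ on $S$ subject to $\ell_j(u)\le0$ for $j\le k$. Increase $k$ by one and return to Step 1.

Each cut is a terminal condition on one added state variable, so Step 2 has no state space constraints. The **Revised Algorithm** of [4] permanently deletes, after Step 2, the cuts with $\ell_j(u^{k+1})<0$.

We measure errors by

$$\Delta_k=z^*-C(u^k)\ge0,\qquad g(u)=\sum_i\int_0^Ty_i(t;u)_+\,dt,\qquad V(u)=\max_i\operatorname*{ess\,sup}_t\,y_i(t;u)_+ .$$

The letter $K$ denotes positive constants, not always the same. They depend on $C$ only through $\mu$ and an upper bound for $\Gamma=C(\tilde u)-\min_SC$. Logarithms are natural.

**Theorem 3.1:** For $0<\varepsilon\le1$, the Algorithm has $g(u^k)>\varepsilon$ for at most $\exp(K/\varepsilon)$ indices. Under B1,
$$\min_{j\le k}V(u^j)\le K(\log k)^{-1/2}\qquad(k\ge2).$$
Under B1 and B2, also $\Delta_k\le K(\log k)^{-1/2}$.

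**Theorem 3.2:** Under B1–B3, let $u^*$ be the optimal control. Both algorithms satisfy
$$\Delta_k\le Kk^{-1/3},\qquad \min_{j\le k}V(u^j)\le Kk^{-1/3},\qquad \|u^k-u^*\|^2\le Kk^{-1/3}.$$

The lower bounds all concern the scalar system

$$\dot x=u,\qquad |u|\le1,\qquad x(0)=-1,\qquad x(t)\le0\quad(0\le t\le3), \tag{3.3}$$

with $x(3)$ otherwise free. It satisfies A1–A4, B1 and B2, with $\tilde u=0$. In the next three theorems $K$ is absolute.

**Theorem 3.3:** For (3.3) with $C(u)=-x(3;u)$, the Algorithm has a run such that, for every $k\ge2$,
$$\Delta_k,\ V(u^k)\ \ge\ \frac1{227\sqrt{\log k}},\qquad g(u^k)\ge\frac1{K\log k}.$$

**Theorem 3.4:** For every $k\ge16$ there is a convex cost for (3.3), 2-Lipschitz on $S$, with the following property. In both algorithms each of the first $k$ subproblems has exactly one solution, and
$$\Delta_j,\ V(u^j)\ \ge\ K^{-1}(\log k)^{-1/2}(\log\log k)^{-5/2}\qquad(j\le k).$$

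**Theorem 3.5:** For every $k\ge2$ there is a cost for (3.3), 18-Lipschitz on $S$ and satisfying B3 with $\mu=1$, for which both algorithms have
$$\Delta_j,\ V(u^j),\ \|u^j-u^*\|^2\ \ge\ K^{-1}k^{-1/3}(\log k)^{-15}\qquad(j\le k).$$

The Lipschitz bounds keep $\Gamma$ bounded, so the constants of Theorems 3.1 and 3.2 are uniform over these costs. Theorems 3.3–3.5 are proved in Section 6.

We turn to the upper bounds. The controls in $S$ are uniformly bounded [4, Section 4], and $S$ is closed and convex, hence weakly sequentially compact. By (3.1) the trajectories are uniformly bounded and uniformly Lipschitz, and

$$|\ell_k(u)-\ell_k(v)|\le K\sup_t|x(t;u)-x(t;v)|\le K\|u-v\|. \tag{3.4}$$

**Lemma 3.1:** Under B1, $V(u)^2\le Kg(u)$ on $S$.

**Proof:** The functions $y_i(\cdot\,;u)$ have a common bound $Y$ and a common Lipschitz constant $Z\ge2Y/T$. Suppose $y_i(t_0;u)=V(u)>0$. An interval of length $V(u)/Z\le T/2$ on one side of $t_0$ lies in $[0,T]$. It contributes at least $V(u)^2/2Z$ to $g(u)$. ∎

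**Lemma 3.2:** Under B2, $z^*-C(u)\le\Gamma V(u)/\eta$ on $S$.

**Proof:** With $\theta=V(u)/(V(u)+\eta)$, the control $(1-\theta)u+\theta\tilde u$ is feasible. Its cost is at most $C(u)+\theta\Gamma$. ∎

**Proof of Theorem 3.1:** We have $\ell_k\le g$, with equality at $u^k$. So the Algorithm is that of Section 2, with $a^k$ the linear part of $\ell_k$.

A family of functions $[0,T]\to\mathbb R^n$ with a common initial value and Lipschitz constant can be divided into $\exp(K/\varepsilon)$ classes of uniform diameter at most $\varepsilon$ (Kolmogorov and Tikhomirov [7]). The first assertion now follows from (3.4) and Theorem 2.1. It implies $\min_{j\le k}g(u^j)\le K/\log k$. Apply Lemmas 3.1 and 3.2, and note that $\Delta_k$ is nonincreasing. ∎

**Proof of Theorem 3.2:** By convexity, deleting cuts which are slack at $u^k$ leaves $u^k$ optimal. So in either algorithm $u^k$ minimizes $C$ on a convex set containing $u^{k+1}$ and $u^*$. By B3,

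$$\Delta_k-\Delta_{k+1}\ge\tfrac\mu2\|u^{k+1}-u^k\|^2,\qquad \Delta_k\ge\tfrac\mu2\|u^*-u^k\|^2 .$$

Also $g(u^k)\le\ell_k(u^k)-\ell_k(u^{k+1})\le K\|u^{k+1}-u^k\|$. The two lemmas therefore give

$$V(u^k)^4\le K(\Delta_k-\Delta_{k+1}),\qquad \Delta_k^4\le K(\Delta_k-\Delta_{k+1}). \tag{3.5}$$

As long as $\Delta_{k+1}>0$,
$$\Delta_{k+1}^{-3}-\Delta_k^{-3}\ge3\Delta_k^{-4}(\Delta_k-\Delta_{k+1})\ge3/K.$$
Since $\Delta_1\le\Gamma$, this bounds $\Delta_k$, and with it $\|u^k-u^*\|^2$. Summing the first inequality of (3.5) from $k$ to $2k-1$ gives $\min_{j<2k}V(u^j)^4\le Kk^{-4/3}$. ∎

## 4. MODIFICATIONS

The slow rates come from the choice of $\pi^k$. A narrow, high violation has small integral, and violations at other times can hide it. In every example below there is a single time at which all of the first $k$ trajectories violate the constraint by the stated amount. Averaging the iterates therefore does not help.

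Localizing the cut does help. The following integral version of the pointwise cut of Levitin and Polyak [10] is included for comparison. Assume B1, with $Z$ as in Lemma 3.1, and let $y_i(t_k;u^k)=V(u^k)$. Integrate only the row $y_i$, and only over $|t-t_k|\le V(u^k)/4Z$, and keep all cuts.

Suppose two iterations $k<j$ use the same row and have violations in $(\varepsilon,2\varepsilon]$. Then $y_i(\cdot\,;u^j)$ is nonpositive somewhere within $\varepsilon/2Z$ of $t_k$, so $|t_j-t_k|>\varepsilon/2Z$. Summing over dyadic ranges of the violation gives $\min_{j\le k}V(u^j)\le K/k$.

## 5. PRESCRIBING THE ITERATES

From now on the system is (3.3). The cut generated by a control $u^k$ is the integral of $x(\cdot\,;u)$ over the set where $x(\cdot\,;u^k)>0$. If that set has measure $m$, then $\ell_k$ is $\sqrt3\,m$-Lipschitz. The diameter of $S$ is $2\sqrt3$.

The first lemma builds a cost from a proposed run.

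**Lemma 5.1:** Let $u^1,\dots,u^N\in S$ generate cuts $\ell_i$ with $\ell_i(u^k)\le0$ for $i<k$, and let $u^k$ be infeasible for $k<N$. Let
$$\Lambda_k=\sum_{i<k}\lambda_{ik}\ell_i,\qquad\lambda_{ik}\ge0,$$
where $\lambda_{ik}>0$ only if $\ell_i(u^j)=0$ for all $i<j\le k$. Suppose that numbers $c_k$ and $\mu>0$ satisfy

$$c_j-c_k+\Lambda_k(u^j)\ge\tfrac\mu2\|u^j-u^k\|^2\qquad(j\ne k). \tag{5.1}$$

Define
$$C(u)=\max_k\big\{c_k-\Lambda_k(u)+\tfrac\mu2\|u-u^k\|^2\big\}.$$
Then $C$ satisfies B3, $C(u^k)=c_k$, and in both algorithms $u^k$ is the unique solution of the $k$th subproblem for $k\le N$. The last two conclusions persist if $C$ is replaced by $\max(C,f)$, where $f$ is continuous and convex and $f(u^k)\le c_k$ for all $k$.

**Proof:** Each entry of the maximum satisfies B3. By (5.1) and $\Lambda_k(u^k)=0$ we have $C(u^k)=c_k$. Suppose the first $k-1$ iterates are as claimed. No cut occurring in $\Lambda_k$ has been deleted. Hence every $u$ admissible in the $k$th subproblem has $\Lambda_k(u)\le0$, and so $C(u)\ge c_k+\frac\mu2\|u-u^k\|^2$. Since $u^k$ is admissible, it is the unique solution. The same argument applies to $\max(C,f)$. ∎

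A *cell* is an open subinterval of $[1,3]$. Given disjoint cells $J$ and real numbers $z(J)$, the *trajectory with areas* $z$ equals $t-1$ on $[0,1]$, is a symmetric triangle of signed area $z(J)$ on each $J$, and vanishes elsewhere. Its control belongs to $S$ if $|z(J)|\le|J|^2/4$ for all $J$. Controls with areas $z$ and $z'$ satisfy

$$\|u-u'\|^2=\sum_J16\,\big(z(J)-z'(J)\big)^2/|J|^3. \tag{5.2}$$

The second lemma lets us prescribe the sets on which the cuts integrate.

**Lemma 5.2:** Let finitely many disjoint cells in $[1,5/2]$ be given, one of them $J_0$, and let $\delta>0$. For $k=1,\dots,N$ let $E_k$ be a set of these cells containing $J_0$. Let $z^k$ be areas with $|z^k(J)|\le|J|^2/8$ and $z^k(J_0)=\delta$, which are nonpositive on all other cells and zero on $E_k\setminus\{J_0\}$. Put
$$a_{ik}=\sum_{J\in E_i}z^k(J).$$
Then for every small $\tau>0$ there are $u^1,\dots,u^N\in S$ such that:

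(i) $x(\cdot\,;u^k)$ is positive exactly on the cells of $E_k$ and on one further cell of length at most $|J_0|/2$;

(ii) $\ell_i(u^k)=a_{ik}$ for $k>i$, and $\ell_i(u^k)\ge a_{ik}+\tau$ for $k\le i$;

(iii) each trajectory has the triangle of area $\delta+\tau$ on $J_0$, and as $\tau\to0$ the control $u^k$ tends in $L_2$ to the control with areas $z^k$.

**Proof:** Fix disjoint cells $P_1,\dots,P_N$ in $[5/2,3]$ of length at most $|J_0|/2$. To define $u^k$, add $\tau$ to the area on each cell of $E_k$, and give $P_k$ the area $\tau$. For $i\ne k$ give $P_i$ the nonpositive area
$$-\tau\big(\#(E_i\cap E_k)-1\big)-\tau\,\mathbf 1_{k>i}.$$
These controls lie in $S$ for small $\tau$, and (i) and (iii) hold. For $i\ne k$, summing areas over $E_i$ and $P_i$ gives $\ell_i(u^k)=a_{ik}+\tau\mathbf 1_{k<i}$. Finally $\ell_k(u^k)\ge\delta+\tau=a_{kk}+\tau$. ∎

**Lemma 5.3** (Gilbert–Varshamov): There are at least $e^{n/50}$ binary words of length $n$ any two of which differ in at least $2n/5$ places. There are at least $e^{n/72}$ words of length $n$ over four letters any two of which differ in at least $2n/3$ places.

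**Proof:** Take a maximal such family. A binomial variable with $n$ trials falls $\theta n$ or more below its mean with probability at most $e^{-2\theta^2n}$ (Hoeffding [3]). So each member excludes at most that fraction of all words, with $\theta=1/10$ and $\theta=1/12$ respectively. ∎

## 6. EXAMPLES

Notation is local to each example.

### Example 1: Proof of Theorem 3.3

Here $z^*=0$. Put $w_s=2^{-s}$ and $I_s=(3-w_s,3]$ for $s\ge-1$. The first iterate is $u\equiv1$, and its cut is $\int_{I_{-1}}x\le0$. The remaining iterates come in stages $s=0,1,\dots$. Stage $s$ will end with the cut $\int_{I_s}x\le0$.

Since $x(t)\ge x(3)-(3-t)$, the cut on $I_{s-1}$ implies $x(3)\le w_s$. Every trajectory of stage $s$ will satisfy
$$x(t)=w_s-(3-t)\qquad\text{on }[3-2w_s,3].$$
It is therefore optimal in Step 2 provided it satisfies all earlier cuts. This final ramp has integral zero, and its positive part has integral $w_s^2/2$.

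The *closing trajectory* of stage $s$ is linear from $(0,-1)$ to the foot of the ramp. It is positive exactly on $I_s$. For $s\ge1$ it is at most $-1/3$ on $[1,2]$. For $s\le3$ it is the only trajectory of the stage.

For $s\ge4$, other trajectories precede it. Divide $[1,2]$ into $n=4^s/128$ intervals of length $h=128w_s^2$, grouped in pairs. Each binary word of length $n/2$ from Lemma 5.3 selects one *active* interval from each pair. Its trajectory equals $-h/4$ on $[1,2]$, plus a symmetric triangle of height $h/2$ on each active interval. It is linear on $[0,1]$ and on $[2,3-2w_s]$. All slopes are at most one in absolute value. Its cut integrates over $I_s$ and the middle halves of the active intervals.

We check the earlier cuts.

* On each of the $n$ intervals, every trajectory of stage $s\ge4$ has nonpositive integral. The middle halves from earlier stages are unions of these intervals. Moreover, in every stage $s$, the integral over $I_r$ is nonpositive for $r<s$. So the cuts of earlier stages hold.
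* A middle half contributes $h^2/16$ if its interval is active and $-h^2/8$ otherwise. Two words differ in at least $n/5$ places. So the cut of one word has, at the trajectory of another, value at most
$$\frac{h^2}{16}\Big(\frac n2-\frac{3n}5\Big)+\frac{w_s^2}2=-\frac45w_s^2+\frac12w_s^2<0.$$
* At the closing trajectory, the cut of a word has value at most $-1/12+w_s^2/2<0$.

We have thus defined a run. An iterate of stage $s$ has $\Delta_k=w_s$, $V(u^k)\ge w_s$ and $g(u^k)\ge w_s^2/2$. If $s\ge5$, the preceding stage alone has at least $\exp(4^s/51200)$ iterates, so $w_s\ge(51200\log k)^{-1/2}$. For $s\le4$ and $k\ge2$ this inequality is immediate. ∎

### Example 2: Proof of Theorem 3.4

Without ties, each convex combination of earlier iterates is cheaper than the current one and must be excluded by the cuts. We arrange this by traversing a binary tree.

Let $L\ge1$ and $M=2^L$, and take a prime $q$ with $16L\le q\le32L$. A *node* is a binary word of length less than $M$. Two nodes are *comparable* if one is a prefix of the other.

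**Lemma 6.1:** For $s=0,\dots,L-1$ there are a set $\Omega_s$ with $\#\Omega_s\le100q^2M$, a number $\alpha_s\in[3,4]$, and, for each node $v$, disjoint subsets $E_s(v),F_s(v)$ of $\Omega_s$ with the following property. The quantity
$$\Theta(v,w)=\sum_s\alpha_sT_s(v,w),\qquad T_s(v,w)=q\,\frac{\#(E_s(v)\cap F_s(w))}{\#\Omega_s},$$
is $0$ for $v=w$, is at least $1$ for $v\ne w$, and equals $1$ for distinct comparable nodes.

**Proof:** Let $v$ have length $h$. Its *label* at scale $s$ is $p=\lfloor h/2^{s+1}\rfloor$. If the binary digit of weight $2^s$ in $h$ is $1$, the *piece* of $v$ at scale $s$ is the subword in positions $p2^{s+1}+1,\dots,p2^{s+1}+2^s$. Otherwise the piece is empty. The nonempty pieces partition $v$.

Since $50/72>\log2$, Lemma 5.3 assigns to the binary words of length $2^s$ four-letter words of length $50\cdot2^s$, at mutual relative Hamming distance at least $2/3$. Replace the four letters by the four unit vectors of $\{0,1\}^4$, and assign the zero vector to the empty piece. The piece of $v$ now has a binary code $\sigma(v)$ of length $200\cdot2^s$. Codes of distinct nonempty pieces have relative distance at least $1/3$. Each has relative distance exactly $1/4$ from zero.

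Identify the $2^{L-s-1}$ labels with distinct vectors $p\in\mathbb F_q^r$, with $r\ge0$ minimal. For $\zeta=(\zeta_0,\zeta')\in\mathbb F_q^{1+r}$ put $\varphi_p(\zeta)=\zeta_0+p\cdot\zeta'$. For uniform $\zeta$, these forms are uniform and pairwise independent. Let
$$\Omega_s=\mathbb F_q^{1+r}\times\{1,\dots,200\cdot2^s\},$$
which has at most $100q^2M$ elements. With $p$ the label of $v$, let
$$E_s(v)=\{(\zeta,i):\varphi_p(\zeta)=\sigma_i(v)\},\qquad F_s(v)=\{(\zeta,i):\varphi_p(\zeta)=1-\sigma_i(v)\}.$$
If $v$ and $w$ have the same label, $T_s(v,w)$ is the relative distance between their codes. If the labels differ, $T_s(v,w)=1/q$.

Put $\alpha_s=4(1-4/q)^s\in[3,4]$. Clearly $\Theta(v,v)=0$. Distinct nodes of equal length have equal labels and differ in some nonempty piece, so $\Theta\ge3\cdot\frac13$.

Now let the lengths differ, and let $2^\rho$ be the weight of the highest binary digit in which they differ. For $s<\rho$ the labels differ. For $s=\rho$ the labels agree and exactly one piece is empty. These scales contribute
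$$\frac{\alpha_\rho}4+\frac1q\sum_{s<\rho}\alpha_s=1.$$
For $s>\rho$ the labels agree and the pieces occupy the same positions. These scales contribute a nonnegative amount, which is zero if the nodes are comparable. ∎

*The trajectories.* Put $\delta=1/(3200q^3L^2M)$. Divide $[1,2]$ into $L$ equal parts, and divide part $s$ into equal cells indexed by $\Omega_s$. Take $J_0\subset[2,5/2]$ of length $4\sqrt\delta$.

For a node $w$, let $E_w$ consist of $J_0$ and the cells in the sets $E_s(w)$. Let $z^w$ be $\delta$ on $J_0$, be $-\delta q\alpha_s/\#\Omega_s$ on each cell of $F_s(w)$, and be zero otherwise. The choice of $\delta$ gives $|z^w(J)|\le|J|^2/8$, and
$$a_{vw}=\delta\,(1-\Theta(v,w)).$$

Number the $N=2^M-1$ nodes in the order: left subtree, node, right subtree. Apply Lemma 5.2. Then $\ell_v(u^w)\le0$ for $w>v$, with equality if the nodes are comparable. Also $\ell_v(u^w)>0$ if $w=v$ or $w$ lies in the left subtree of $v$.

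*The multipliers.* Fix $w$. List, from the top down, the nodes whose right subtree contains $w$, followed by the nodes on the rightmost path of the left subtree of $w$. Call them $v_1<\dots<v_n$. Let $B_i$ consist of $v_i$ and its left subtree. The blocks $B_1,\dots,B_n$ partition the nodes preceding $w$, in order.

Every node $j$ with $v_i<j\le w$ is comparable with $v_i$. So $\ell_{v_i}$ is positive on $B_i$ and zero at all later nodes up to $w$. Choose positive weights for $\ell_{v_n},\dots,\ell_{v_1}$, in that order, each large enough to make the weighted sum positive on its own block. This gives a combination, of the kind allowed in Lemma 5.1, which is positive at every iterate preceding $w$.

*The cost.* Start with $c_1=0$ and $\Lambda_1=0$. Inductively choose $c_w>c_j-\Lambda_j(u^w)$ for all $j<w$. Then take for $\Lambda_w$ a multiple of the combination just found, so large that $\Lambda_w(u^j)>c_w-c_j$ for all $j<w$. The left sides of (5.1) are now all positive, and the $c_w$ increase.

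Multiply all $c_w$ and $\Lambda_w$ by one small positive number, so that $c_N\le\sqrt\delta/4$ and each $\Lambda_w$ is 1-Lipschitz. Then (5.1) holds for some $\mu\in(0,1/4]$.

At the midpoint $t_0$ of $J_0$, all the trajectories have the same height $H\ge\sqrt\delta/2$. Apply Lemma 5.1 with $f(u)=H-x(t_0;u)$. The resulting cost is 2-Lipschitz on $S$ and is at least $H$ at every feasible control. Thus $\Delta_j$ and $V(u^j)$ are at least $\sqrt\delta/4$ for $j\le N$.

Finally take the least $L$ with $N\ge k$. Then $M\le K\log k$ and $L\le K\log\log k$, so $\delta^{-1}\le K\log k\,(\log\log k)^5$. ∎

### Example 3: Proof of Theorem 3.5

With $\mu=1$ the multipliers can no longer be scaled down. Instead the iterates run through a counter whose leading digits use narrow cells and whose trailing digits use wide ones.

*The scales.* Fix an integer $n\ge1$. Put $m_0=0$ and
$$m_s=m_{s-1}+n_s,\qquad n_s=1+\big\lfloor\min(m_{s-1},\,n-m_{s-1})/8\big\rfloor,$$
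until $m_L=n$. While $m\le n/2$, each step multiplies $m+1$ by at least $9/8$. Afterwards each step multiplies $n-m$ by at most $7/8$. Hence
$$L\le2+16\log(n+1),\qquad 16^L\le256(n+1)^{45}.$$
Define
$$\omega_s=\frac{4^{m_s-n}}{32},\qquad\delta=\frac{\omega_0^2}8,\qquad\gamma_s=\frac{16\delta^2}{\omega_s^3},\qquad b_s=\frac{64^{n_s}}{16}\quad(s\ge1).$$
Each $b_s$ is an integer, $\gamma_0=\omega_0/4$, and $b_s\gamma_s=\gamma_{s-1}/16$. Consequently

$$b_r\gamma_r\le16^{-(r-s)}\gamma_s\qquad(r>s). \tag{6.1}$$

Take a cell $J_0$ of length $\omega_0$, and cells $(s,i)$ of length $\omega_s$ for $1\le s\le L$ and $1\le i\le b_s$. They fit disjointly in $[1,2]$. Indeed $4n_s\le4+(n-m_{s-1})/2$ gives $b_s\omega_s\le\frac12\,2^{-(n-m_{s-1})}$, and these numbers sum to at most $1/2$.

*The trajectories.* A *state* is a vector $e=(e_1,\dots,e_L)$ with $1\le e_s\le b_s+1$, in which a digit $e_s=b_s+1$ is followed only by ones. Its *depth* $h(e)$ is $s-1$ if $e_s=b_s+1$, and is $L$ if there is no such digit. Order the states lexicographically. Their number $N$ is at least $\prod b_s=64^n/16^L$.

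Let $E_e$ consist of $J_0$ and the cells $(s,e_s)$ with $s\le h(e)$. Let $z^e$ be $\delta$ on $J_0$, be $-\delta$ on the cells $(s,i)$ with $i<e_s$, and be zero otherwise. The hypotheses of Lemma 5.2 hold, and

$$a_{ef}=\delta\big(1-\#\{s\le h(e):e_s<f_s\}\big). \tag{6.2}$$

If $e<f$, their first differing digit is counted in (6.2), so $a_{ef}\le0$. Apply Lemma 5.2. Append, as number $N+1$, the feasible control $u^*$ with all areas zero. Every cut vanishes at $u^*$.

*The multipliers.* If $e_s\ge2$, define the state of depth $s$
$$v_s(e)=(e_1,\dots,e_{s-1},\,e_s-1,\,b_{s+1}+1,\,1,\dots,1),$$
where the digits after position $s$ are absent if $s=L$. Every state $f$ with $v_s(e)<f\le e$ shares its first $s$ digits with $e$. By (6.2), the cut of $v_s(e)$ vanishes at all these states. The following choices are therefore allowed in Lemma 5.1:

$$c_e=\sum_s\gamma_s(e_s-1),\qquad\Lambda_e=\sum_{s:\,e_s\ge2}\frac{2b_s\gamma_s}\delta\,\ell_{v_s(e)},\qquad c_*=\gamma_0,\qquad\Lambda_*=\frac{2\gamma_0}\delta\,\ell_N .$$

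The last state has depth zero, so $\ell_N\ge\delta$ at every state.

*Verification of (5.1) with $\mu=1$.* By parts (ii) and (iii) of Lemma 5.2, it suffices to prove strict inequalities with $a_{ef}$ in place of $\ell_e(u^f)$ and with the limiting distances. By (5.2), the limiting squared distance between states $e$ and $f$ is $\sum_r\gamma_r|e_r-f_r|$.

Let $s$ be the first digit in which $e$ and $f$ differ. Consider the contribution of each digit $r$ to
$$c_f-c_e+\Lambda_e(u^f)-\tfrac12\|u^f-u^e\|^2 .$$

* A digit $r<s$ contributes zero, by (6.2).
* If $f_s>e_s$, digit $s$ contributes at least $\gamma_s/2$, since its cut, if present, has value zero.
* If $f_s<e_s$, its cut has value $\delta$, and digit $s$ contributes at least $2b_s\gamma_s-\frac32b_s\gamma_s\ge\gamma_s/2$.
* For $r>s$ the cut, if present, has value at least $-\delta(r-s)$. So digit $r$ contributes at least $-\big(\frac32+2(r-s)\big)b_r\gamma_r$.

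By (6.1) the total is at least
$$\Big(\frac12-\frac1{10}-\frac{32}{225}\Big)\gamma_s>0.$$

For pairs involving $u^*$, (6.1) gives $0\le c_e\le\gamma_0/15$ and limiting squared distance at most $16\gamma_0/15$. Both $c_*-c_e+\Lambda_e(u^*)$ and $c_e-c_*+\Lambda_*(u^e)$ are at least $14\gamma_0/15$, which exceeds $8\gamma_0/15$. So (5.1) holds for small $\tau$.

*The Lipschitz constant.* The cut of a state of depth $s$ integrates over a set of measure at most $\sum_{r\le s}\omega_r+\omega_0/2\le2\omega_s$. Moreover
$$\frac{2b_s\gamma_s}\delta\cdot2\omega_s=\tfrac12\,4^{n_s-2m_{s-1}}\le\tfrac12\,4^{1-m_{s-1}},\qquad\frac{2\gamma_0}\delta\cdot2\omega_0=8.$$
The first quantities sum to at most $8/3$. So every $\Lambda$ is $8\sqrt3$-Lipschitz, and the cost of Lemma 5.1 has Lipschitz constant at most $10\sqrt3<18$ on $S$.

*Conclusion.* The control $u^*$ is feasible and solves a relaxation, so it is optimal and $z^*=\gamma_0$. For $j\le N$ we have $\Delta_j\ge14\gamma_0/15$. The triangle on $J_0$ gives $V(u^j)\ge\omega_0/4$ and $\|u^j-u^*\|^2\ge\gamma_0$.

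Choose the least $n$ with $64^n\ge256(n+1)^{45}k$. Then $N\ge k$, and
$$\gamma_0=\frac{\omega_0}4=\frac{4^{-n}}{128}\ge K^{-1}k^{-1/3}(\log k)^{-15}.$$
This proves Theorem 3.5. ∎
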